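# All-or-Nothing Recall and a Dark Attractor in SU(d) Hopfield Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local minima are classified for the $SU(d)$ Hopfield network, whose $N$ neurons and $P$ Haar-random memories lie on $\mathbb{C}P^{d-1}$. For all sufficiently large $d$, we prove that the network has no mixture states. If $P$ is large and $P/N$ is below a small constant, then with high probability every local minimum is either close to one memory or nearly uncorrelated with all of them. For every $d\ge3$ and $1\ll P\ll\sqrt N$, all nearly uncorrelated minima collapse onto one explicit configuration. This "dark state" is weakly anti-aligned with every memory at once, and we prove that it is present when $1\ll P\ll N^{1/3}$. In that range, a large-$d$ network has exactly $P+1$ attractors, counted up to vanishing distance. The proofs use exact rank-one formulas for the memory kernel and a sum rule for its susceptibility.

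## I. Introduction

The $SU(d)$ Hopfield network of Galitski [1] consists of $N$ neurons $|s_i\rangle\in\mathbb{C}P^{d-1}$ and $P$ memories with independent Haar-random entries $|\xi_i^\mu\rangle$. With $X_i^\mu=|\xi_i^\mu\rangle\langle\xi_i^\mu|-I/d$, the overlaps and the energy (including the $i=j$ couplings) are

$$O_\mu=\frac2N\sum_i\langle s_i|X_i^\mu|s_i\rangle,\qquad \mathcal E=-\frac N2\sum_\mu O_\mu^2. \tag{1}$$

Reference [1] computes the capacity. It also observes numerically that a blend of two random memories always relaxes to one of them. This raises a question about the whole landscape: what can such a network recall besides its memories?

For binary neurons, odd mixtures of memories are stable [2], and Gayrard has constructed large families of them rigorously [3]. Continuous neurons are known to suppress mixtures [4]. The closest result is that of Nicoletti, D'Amico and Negri [5] for neurons on spheres. They show that symmetric mixtures of finitely many memories are unstable, and check asymmetric ones numerically. The corresponding averages over spheres also obey Schur-convexity inequalities [6]. These results concern the length of a random vector. They do not apply to the top eigenvalue that governs $d\ge3$, and they do not control all minima of a finite network with growing $P$.

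We measure distance by $N^{-1}\sum_i(1-|\langle s_i|s_i'\rangle|^2)$. We call *dark state* the configuration in which each $|s_i\rangle$ is the bottom eigenvector of $\sum_\mu|\xi_i^\mu\rangle\langle\xi_i^\mu|$.

**Theorem 1.** *There is $d_0$ such that for every $d\ge d_0$ and $\epsilon>0$ there are $P_0$ and $\alpha_0>0$ with the following property. If $P_0\le P\le\alpha_0N$, then with probability at least $1-e^{-\alpha_0N}$ every local minimum of $\mathcal E$ either lies within $\epsilon$ of a memory or has $\max_\mu|O_\mu|\le\epsilon$. Moreover, there is a local minimum within $\epsilon$ of each memory.*

**Theorem 2.** *Fix $d\ge3$, and let $P\to\infty$ with $P=o(\sqrt N)$. There is $\epsilon_d>0$ such that, with probability tending to one, every local minimum with $\max_\mu|O_\mu|\le\epsilon_d$ lies within $o(1)$ of the dark state and has $O_\mu<0$ for all $\mu$. If $P=o(N^{1/3})$, such a minimum exists with probability tending to one.*

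For $d\ge d_0$ and $1\ll P\ll\sqrt N$, the minima therefore form at most $P+1$ clusters of vanishing diameter, and exactly $P+1$ if $P\ll N^{1/3}$. Our $d_0$ is not explicit. We expect Theorem 1 to hold for the $SU(3)$ color network of Ref. [1], but we have not proved this. We also do not claim that the exponents in Theorem 2 are optimal.

Section II turns local minimality into conditions on one random matrix. Section III computes the effect of adding a memory to this matrix. Section IV proves Theorem 1, and Sec. V proves Theorem 2.

## II. Stability conditions

### A. Reduction to the top eigenvalue

Put $n=d-1$ and $\gamma=2/[d(d+1)]$. For a Hermitian matrix with eigenvalues $x_1\ge\dots\ge x_d$, let $\lambda=x_1$, let $|s\rangle$ be the top eigenvector, and let $g_j=x_1-x_j$ for $j\ge2$. Write $\bar g$ for the mean gap, $e_k$ for the elementary symmetric polynomials in the $1/g_j$, and $\chi=e_1$. By the Cauchy–Schwarz inequality, for $d\ge3$,

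$$\chi\ge n/\bar g,\qquad 2e_2\ge\chi(\chi-1/g_2)\ge n\chi/(4\bar g). \tag{2}$$

The second derivative of $\lambda$ in a direction $H$ is $Q[H]=2\sum_{j\ge2}|\langle j|H|s\rangle|^2/g_j$. Thus the Laplacian is $\Delta\lambda=2\chi$, and $\mathbb E\,Q[X]=\gamma\chi$ for an independent memory $X$. The letters $c,C$ denote positive constants. They may depend on $d$ in Secs. II and V, but not in Secs. III and IV.

Following the reduction to overlaps in Ref. [2], define

$$K_i(m)=\sum_\mu m_\mu X_i^\mu,\qquad \Phi_N(m)=\frac1N\sum_i\lambda(K_i(m)),\qquad \Phi=\mathbb E\,\Phi_N .$$

For $P\ge d^2$, the memories at each site almost surely span the traceless Hermitian matrices, so moving one neuron changes the vector $O$. At a local minimum of $\mathcal E$, write $O=2\Lambda m$ with $|m|=1$. Since $|O|^2$ is strictly convex, each $|s_i\rangle$ is a strict local maximizer of $\langle s_i|K_i(m)|s_i\rangle$, hence a simple top eigenvector. Testing with the top eigenvectors of nearby $m'$ gives $\Phi_N(m')\le\Lambda|m'|$, with equality at $m$. Therefore

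$$\nabla\Phi_N(m)=\Lambda m,\qquad \operatorname{Hess}\Phi_N(m)\le\Lambda . \tag{3}$$

Conversely, at a local maximum of $\Phi_N$ on the unit sphere, the top eigenvectors have $O$ parallel to $m$. They form a local minimum of $\mathcal E$, because $|O|\le2\Phi_N(O/|O|)$ for every configuration.

### B. Qualitative picture

When all $m_\mu$ are small, the kernel is nearly Gaussian and $\Phi\approx\text{const}+\frac\kappa3\sum_\mu m_\mu^3$ on the sphere. We find below that $\kappa\propto\mathbb E\,e_2$, which is positive for $d\ge3$ and vanishes for $SU(2)$. The cubic, familiar from orthogonal tensor decomposition [7], has local maxima at the $P$ coordinate vectors and at one more point,

$$m^0=-(1,\dots,1)/\sqrt P .$$

This point is the dark state. The cubic force is of order $P^{-1/2}$, and it dominates the crosstalk $\sqrt{P/N}$ when $P\ll\sqrt N$. The main work is to treat macroscopic overlaps, where this expansion fails.

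### C. Limiting profiles

Suppose the dichotomy in Theorem 1 fails for some $d$ and $\epsilon$. It then fails with probability at least $e^{-o(N)}$ along a sequence with $P\to\infty$ and $P/N\to0$. For any fixed tolerance, each of the following has probability at least $1-e^{-cN}$.

(a) $N^{-1}\sum_i\|K_i(v)\|^2\le C|v|^2$ for all $v$, by the norm bound for sub-Gaussian matrices [8].

(b) For a given bounded Lipschitz $F$, the site average of $F(K_i(m),X_i^{\mu_1},\dots,X_i^{\mu_k})$ is close to its mean, for all unit $m$ and all indices. This is Hoeffding's inequality on a net, extended by (a).

(c) At all but a small fraction of sites, the empirical second moments of $X_i^1,\dots,X_i^P$ are close to their means.

By a diagonal argument, we can pick offending minima for which all tolerances tend to zero. Order the coordinates by modulus and pass to a subsequence along which each converges. By Lindeberg's theorem, the empirical law of the kernels converges, jointly with any finitely many memories, to that of

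$$K=\sum_{\mu\ge1}m_\mu X^\mu+\sigma G,\qquad \sum_\mu m_\mu^2+\sigma^2=1. \tag{4}$$

Here $G$ is a traceless GUE matrix with the covariance of $X$. By (a), $\Lambda\to\mathbb E\lambda(K)$, and we keep the name $\Lambda$ for this limit.

The trace of the Hessian inequality in (3), together with (c) and truncation of $\chi$, gives $\gamma\mathbb E\chi(K)\le\Lambda$. In particular, the top eigenvalue of $K$ is almost surely simple. Hence (3) passes to the limit, using Fatou's lemma for the Hessian:

$$\mathbb E\langle s|X^\mu|s\rangle=\Lambda m_\mu,\qquad \mathbb E\langle s|G|s\rangle=\Lambda\sigma, \tag{5}$$

$$\mathbb E\,Q\Big[\sum_\mu v_\mu X^\mu\Big]\le\Lambda|v|^2\quad\text{for finitely supported }v, \tag{6}$$

$$\gamma\,\mathbb E\chi(K)\le\Lambda,\quad\text{with equality if }\sigma>0. \tag{7}$$

The second identity in (5) follows from the first and $\Lambda=\mathbb E\lambda$. Gaussian integration by parts then gives the equality in (7).

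We call $(m,\sigma)$ a *stable profile* if (5)–(7) hold. The dichotomy follows once we show that, for large $d$, the only stable profiles are a pure memory ($m_1=1$) and pure noise ($\sigma=1$).

## III. Adding one memory to the kernel

### A. Exact formulas

Fix a Hermitian background $B$, with gaps $g_j$, and add $aX$, where $X=|\xi\rangle\langle\xi|-I/d$. Let $p=|\langle s|\xi\rangle|^2$, with $|s\rangle$ the new top eigenvector, and define

$$f(a)=\mathbb E_\xi\,p,\qquad \hat\chi(a)=\mathbb E_\xi\,\chi(B+aX),\qquad \omega=-a\hat\chi'(a).$$

The weights $w_j=|\langle j|\xi\rangle|^2$ in the eigenbasis of $B$ are uniform on the simplex. Thus $w=w_1$ has density $n(1-w)^{n-1}$, with $\mathbb Ew=1/d$ and $\mathbb Ew^2=\gamma$. The $w_j'=w_j/(1-w)$, $j\ge2$, are uniform on a smaller simplex and independent of $w$. Put

$$\Pi(u)=\prod_{j\ge2}\Big(1+\frac u{g_j}\Big),\qquad Y=\sum_{j\ge2}\frac{w_j'}{g_j},\qquad W=\frac1{g_2}\prod_{j\ge3}\Big(1-\frac{g_2}{g_j}\Big).$$

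**Lemma 1.** *Let $g_2>0$. For $a>0$,*

$$f=\mathbb E\big[w\,\Pi(aw);\ a(1-w)Y\le1\big],\qquad \hat\chi=n\,\mathbb E\min(1/a,Y). \tag{8}$$

*For $a=-A<0$,*

$$f=\mathbb E\big[w\,\Pi(-Aw);\ Aw<g_2\big],\qquad \hat\chi=\chi(B)-W(1-g_2/A)_+^n. \tag{9}$$

*Proof.* For $a>0$, the rise $R=\lambda(B+a|\xi\rangle\langle\xi|)-\lambda(B)$ solves $w/R+(1-w)Y(R)=1/a$, where $Y(u)=\sum_jw_j'/(u+g_j)$. Hence, for $0<u<a$,

$$\Pr(R>u\mid w')=\min\Big\{1,\frac{1-u/a}{1-uY(u)}\Big\}^n. \tag{10}$$

Since $f=\partial_a\mathbb ER$,

$$f=\int_0^a\frac{nu}{a^2}\Big(1-\frac ua\Big)^{n-1}\mathbb E\big[(1-uY(u))^{-n};\ aY(u)\le1\big]\,du .$$

The map $w_j'\mapsto w_j'g_j/[(g_j+u)(1-uY(u))]$ sends the simplex onto itself with Jacobian $(1-uY(u))^{-n}/\Pi(u)$. It turns the event into $(a-u)Y\le1$, which gives $f$.

Let $\mathsf V$ be the Vandermonde determinant. For simple spectrum $x$, the eigenvalues $y$ of $B+a|\xi\rangle\langle\xi|$ interlace $x$. They have density $n!\,\mathsf V(y)/[a^n\mathsf V(x)]$ in $(y_2,\dots,y_d)$, with $y_1$ fixed by the trace [9]. Differentiate the normalization in $a$ and use $\partial_{y_1}\mathsf V=\chi\mathsf V$. This gives $n/a=\hat\chi+\rho_0$, where $\rho_0$ is the density of $R$ at zero. By (10), $\rho_0=n\,\mathbb E(1/a-Y)_+$.

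For $a=-A$ and $u<\min(A,g_2)$, the top eigenvalue drops by more than $u$ exactly when $w_1(A/u-1)>\sum_{j\ge2}w_j[1+A/(g_j-u)]$. Replacing the $w_j$ by independent exponentials shows that this has probability $(1-u/A)^n\Pi(-u)$. So the drop is distributed as $\min(Aw,\Gamma)$ for an independent $\Gamma$ with $\Pr(\Gamma>u)=\Pi(-u)1_{u<g_2}$. This gives $f$.

On invariant functions, $\Delta=\mathsf V^{-1}\sum_i\partial_i^2\,\mathsf V$. Since $\mathsf V(x)\Pi(-u)=\mathsf V(x_1-u,x_2,\dots,x_d)$ is harmonic, we have $\Delta[\Pi(-u)1_{u<g_2}]=2W\delta(g_2-u)$. Applying $\Delta$ to the mean of the new top eigenvalue gives $\hat\chi$.

Finally, $\chi$ is harmonic where $g_2>0$ and infinite elsewhere, so $\chi$ and $\hat\chi$ are superharmonic in $B$. The formulas for $\hat\chi$, obtained for almost every $B$, therefore hold wherever they extend continuously. This covers every $B$ if $a>0$, and every $B$ with $g_3>0$ if $a<0$. ∎

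When $a<0$, the case $g_3=0$ has $\hat\chi=\infty$ and is excluded by (7).

For $a>0$ we write

$$Z=aY,\qquad \tau=\mathbb EZ=a\chi(B)/n,\qquad \theta=\Pr(Z>1).$$

Convexity in $a$ gives $p\ge w$. Also $Q[X]=2pr$ with $r=\sum_{j\ge2}|\langle j|\xi\rangle|^2/g_j$, evaluated for $B+aX$. Interlacing gives $r\le1/R$, and the eigenvector equation gives $p\le R^2/(a^2w)$. Thus $Q[X]\le2/(a\sqrt w)$, and dominated convergence shows that $f'=\mathbb E_\xi Q[X]$.

### B. A sum rule

Lemma 1 gives

$$\omega=\frac{n\theta}a\quad(a>0),\qquad \omega=\frac nA\Big(1-\frac{g_2}A\Big)_+^{n-1}\prod_{j\ge3}\Big(1-\frac{g_2}{g_j}\Big)\quad(a=-A). \tag{11}$$

Both expressions are nonnegative and lower semicontinuous. For a stable profile, let $\omega_\mu$ refer to the background $B=K-m_\mu X^\mu$. Then

$$\sum_\mu\mathbb E\,\omega_\mu\le\mathbb E\chi(K). \tag{12}$$

Indeed, $\mathbb E\chi(K)$ is homogeneous of degree $-1$. It is nonincreasing in each $|m_\mu|$ by (11), and in $\sigma$ by superharmonicity. Multiplying finitely many coordinates by $1+t$ therefore lowers it by at most $t\,\mathbb E\chi(K)$. Change these coordinates one at a time, let $t\to0$, and apply Fatou's lemma.

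We also need a bound on the mean gap. By Jensen's inequality, each such background has $\mathbb E\bar g=(d/n)\mathbb E\lambda(B)\le3\Lambda/2$. Hence

$$\Pr(\bar g\le3\Lambda)\ge\tfrac12. \tag{13}$$

### C. Gaussian crosstalk

**Lemma 2.** *For any fixed $B_0$, we have $\big[\mathbb E\chi(B_0+\sigma G)^{5/2}\big]^{2/5}\le Cd^{3/2}/\sigma$.*

*Proof.* Let $L=\sum_j\log g_j$. Direct differentiation gives

$$\Delta L=\chi^2+\sum_j g_j^{-2},\qquad \nabla\chi\cdot\nabla L=-\chi\sum_j g_j^{-2}-\sum_j g_j^{-3}.$$

Therefore $\operatorname{div}(\chi^{1/2}\nabla L)\ge\chi^{5/2}$. The set $g_2=0$ has codimension three and produces no boundary term. The trace norm of $\nabla L$ is $2\chi$, so Gaussian integration by parts yields

$$\mathbb E\chi^{5/2}\le\frac{4}{\gamma\sigma}\,\mathbb E\big[\|G\|\chi^{3/2}\big].$$

Apply Hölder's inequality, noting that $\|G\|$ is of order $d^{-1/2}$ in every fixed $L^q$. ∎

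## IV. Instability of mixtures

### A. Negative overlaps

**Lemma 3.** *For $a=-A<0$ and $g_3>0$,*

$$\gamma\hat\chi-\frac{1/d-f}{A}\ \ge\ \gamma\Big[\frac{cd}{\bar g}\min\Big(\frac A{\bar g},1\Big)-\frac{\omega}{2n^2}\Big].$$

*Proof.* By continuity we may assume $g_2>0$. For $v\le1$, put

$$k(v)=\mathbb E[w(w-v)_+]=(1-v)^n\big[v(1-v)/d+\gamma(1-v)^2\big],$$

and put $k=0$ for $v>1$. The slope of $\Pi(-u)1_{u<g_2}$ is $-\chi$ at zero and jumps by $W$ at $g_2$. With $y=(1-g_2/A)_+$, Taylor's formula turns the left side into

$$\int_0^{g_2}\Pi''(-u)\,k(u/A)\,du+W\big[k(g_2/A)-\gamma y^n\big].$$

The last term equals $\gamma\omega\,y(ny-2)/(2n)$, which is at least $-\gamma\omega/(2n^2)$. The integrand is nonnegative, and it is at least $\gamma e_2/8$ for $u\le\min(A/d,1/(2\chi))$. Now use (2). ∎

For a stable profile, the left side has mean $\gamma\mathbb E\chi-\Lambda\le0$. By (13), every negative coordinate $m_\mu=-A$ therefore satisfies

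$$\frac{d^3}{\Lambda}\min(A/\Lambda,1)\le C\,\mathbb E\omega_\mu. \tag{14}$$

Sum this using (12), (7) and $\Lambda\le1$. For large $d$ we obtain

$$\sum_{m_\mu<0}|m_\mu|\le C\Lambda^3/d. \tag{15}$$

### B. Positive overlaps

For $a>0$, put $D=af'-f+1/d$. Equations (5) and (6) give $\mathbb ED\le0$ for each positive coordinate of a stable profile.

**Lemma 4.** *For all large $d$,*

$$D\ge\frac cd\min(a/\bar g,1)^2-C\theta. \tag{16}$$

*Moreover, for each $\epsilon>0$ there is $\theta_0>0$ such that, for all large $d$,*

$$D\ge c\min(\tau,1)^2f-\epsilon/d-2f\,1_{\theta>\theta_0}. \tag{17}$$

*Proof.* Always $D\ge1/d-f\ge-1$, which settles both claims when $\theta>\theta_0$. So assume that $\theta$ is small, and put $\pi(v)=nv(1-v)^{n-1}\Pi(av)$. Differentiating (8) gives

$$D\ge(1-\theta)J-\mathcal B,\qquad \mathcal B=\mathbb E\big[Z^{-1}\pi(1-1/Z);\ Z>1\big],$$

where

$$J=\mathbb E\big[w\,(u\Pi'-\Pi+1)|_{u=aw}\big]\ge a^2e_2\,\mathbb Ew^3 .$$

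By (2), $J\ge ca^2/(d\bar g^2)$. If $\tau\le1/2$, the bound $\Pi(av)\le e^{n\tau v}$ gives $\mathcal B\le\theta$ and $f\le(1+C\tau)/d$. This proves (16) for $\tau\le1/2$ and (17) for $\tau\le c\epsilon$.

It remains to show the following. Along any sequence with $d\to\infty$, $\theta\to0$ and $\tau$ bounded below,

$$\mathcal B=o(J),\qquad J\ge c\tau^2f. \tag{18}$$

Write $Z=n\sum_j t_jw_j'$ with $t_j=a/(ng_j)$, and let $|t|$ be the Euclidean norm of $(t_j)$. Then $\operatorname{Var}Z\le|t|^2$. Unless $Z$ is constant, it has a log-concave density $\varphi$. Such a variable exceeds its mean with probability at least $1/e$, and $\varphi(x)\le(C/\varsigma)e^{-c|x-\tau|/\varsigma}$, where $\varsigma$ is the standard deviation [10]. In particular $\tau\le1$. If $Z$ is constant, then $\tau\le1$ and $\mathcal B=0$.

After passing to a subsequence, one of two alternatives holds:

(i) $|t|$ and $1-\tau$ are both $O(n^{-1/2})$;

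(ii) $|t|=o(1-\tau)$.

Otherwise $\sqrt n|t|\to\infty$ and $1-\tau=O(|t|)$ along a subsequence. With independent unit exponentials $E_j$, the event $Z>1$ reads $\sum_j t_j(E_j-1)>1-\tau+O_P(n^{-1/2})$. Every limit law of $\sum_j t_j(E_j-1)/|t|$ is a Gaussian plus centered exponentials with positive coefficients, of total variance one. Such a law is unbounded above, which contradicts $\theta\to0$.

Define $v_*=1/[n(1-\tau+|t|)]$, which lies between $1/n$ and $n^{-1/2}$. The function $\log[\pi(v)/(nv)]$ is concave and vanishes at zero. By Taylor's formula it is bounded on $[0,v_*]$ and at most $-1/8$ at $v_*$. Hence $\pi(v)\ge cnv$ on $[0,v_*]$, and $\pi(v)\le Cnv\,e^{-cv/v_*}$ everywhere. It follows that

$$f\le Cnv_*^2,\qquad \mathcal B\le C\min\Big(\theta nv_*,\ nv_*^2\sup_{x\ge1}x^2\varphi(x)\Big).$$

We also have $J\ge c\tau^2n^2v_*^3$. If $nv_*\le16$, this follows from $a^2e_2=n^2(\tau^2-|t|^2)/2$ and $|t|\to0$. If $nv_*>16$, then $\tau\ge15/16$. In that case use $u\Pi'/\Pi\ge n\tau v/2$ at $u=av$ for $v\in[v_*/2,v_*]$.

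This proves the second part of (18). In case (i), $nv_*^2$ is bounded below, so $\mathcal B/J=O(\theta)$. In case (ii), $\sup_{x\ge1} x^2\varphi(x)=o(1/(1-\tau))=o(nv_*)$. Either way, $\mathcal B=o(J)$. ∎

### C. Two competing memories

We say that a coordinate $a>0$ has an *$\eta$-partner* if another coordinate $b$ satisfies $|a-b|\le\eta a$. A partner prevents the top eigenvector from localizing on that memory.

**Lemma 5.** *Fix $\delta>0$ and $0<\eta<1/10$. In a stable profile, a coordinate $a$ with an $\eta$-partner satisfies, uniformly as $d\to\infty$,*

$$\mathbb E[p;\ p>\delta]\le40\eta a\Lambda/\delta+o(1/d).$$

*Proof.* Let $|\zeta\rangle$ be the partner's memory, with phase chosen so that $\langle\xi|\zeta\rangle\ge0$. Put $u=1-\langle\xi|\zeta\rangle^2$ and

$$M=a|\xi\rangle\langle\xi|+b|\zeta\rangle\langle\zeta|,$$

$$H_1=|\xi\rangle\langle\xi|-|\zeta\rangle\langle\zeta|,\qquad H_2=i|\xi\rangle\langle\zeta|-i|\zeta\rangle\langle\xi| .$$

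On the plane of the two memories, $H_1$ and $H_2$ anticommute and both square to $u$.

We first show that $\mathbb EQ[H_k]\le2\Lambda$ for $k=1,2$. For $H_1$ this is (6). If $a=b$, the two expectations agree by symmetry. Otherwise, let $y_1>y_2$ be the nonzero eigenvalues of $M$, and let $q_1,q_2$ be the weights of $|s\rangle$ on their eigenvectors. Given $y$, these eigenvectors form a Haar frame.

In this frame $H_2$ is off-diagonal, so adding $tH_2$ moves $y_{1,2}$ by $\pm t^2u/(y_1-y_2)+O(t^4)$. Fatou's lemma gives

$$\mathbb EQ[H_2]\le2\,\mathbb E\big[u(q_1-q_2)/(y_1-y_2)\big].$$

The diagonal entries of $H_1$ are $\pm(a-b)u/(y_1-y_2)$, and its off-diagonal part averages out of $\mathbb E\langle s|H_1|s\rangle=\Lambda(a-b)$. So the right side above equals $2\Lambda$.

Now let $\varepsilon=10\eta a$ and $z=\lambda(K)+\varepsilon$, and write $K=B+M$. Let $\mathcal G$ and $\mathcal G_B$ be the compressions of $(z-K)^{-1}$ and $(z-B)^{-1}$ to the plane. Then $\mathcal G^{-1}=\mathcal G_B^{-1}-M$. Outside an event of probability $o(1/d)$, we have $u=1-o(1)$, and $\mathcal G_B$ is within $o(1/a)$ of a scalar. This is concentration on the sphere [8], conditional on $B$, with a union bound over a net of $z\in[\lambda(B)+\varepsilon,\lambda(B)+4a]$.

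Suppose also that $p>\delta$. Let $q\ge p$ be the weight of $|s\rangle$ on the plane. Then $\mathcal G^{-1}$ has an eigenvalue at most $\varepsilon/q$. Hence $\mathcal G_B^{-1}$ has an eigenvalue $O(a)$, and so it is within $o(a)$ of a scalar. The two eigenvalues of $\mathcal G^{-1}$ thus differ by at most $\eta a+o(a)$, which gives $\mathcal G\ge q/(1.2\,\varepsilon)$.

Finally, we have

$$Q[H]\ge2\langle s|H(z-K)^{-1}H|s\rangle-2\langle s|H|s\rangle^2/\varepsilon,\qquad \sum_k\langle s|H_k|s\rangle^2\le uq^2 .$$

Therefore $Q[H_1]+Q[H_2]\ge\frac43uq^2/\varepsilon\ge\delta p/\varepsilon$. Taking expectations proves the lemma. ∎

We now combine the last two lemmas. Fix $\epsilon_1>0$. Let $T$ be a set of coordinates $m_\mu\ge\epsilon_1\Lambda$, each with an $\eta$-partner.

For such a coordinate, (2) and (13) show that $\tau$ is bounded below with probability at least $1/2$. Also $f\ge1/d$ always, and $f\le C/d$ when $\tau\le1/2$. Together these give $\mathbb E[\min(\tau,1)^2f]\ge c_1\mathbb Ef$, where $c_1$ depends only on $\epsilon_1$.

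Taking $\epsilon$ small in (17) and using $\mathbb ED\le0$, we get

$$\mathbb Ef\le C_1\mathbb E[f;\ \theta>\theta_0]\le C_1\big(\delta\,\mathbb E\theta/\theta_0+\mathbb E[p;\ p>\delta]\big).$$

Since $\mathbb Ef=1/d+\Lambda m_\mu$, Lemma 5 absorbs the last term if $\eta$ is small in terms of $\delta$. Divide by $m_\mu$ and sum using (11) and (12). By (8), $\mathbb E\chi\le n/a$, where from now on $a$ is the largest positive coordinate (zero if there is none). For large $d$ we obtain

$$\sum_{\mu\in T}\Big(\frac1{d\,m_\mu}+\Lambda\Big)\le\frac{C_2\,\delta}{a}. \tag{19}$$

Here $C_2$ depends only on $\epsilon_1$, and $\delta$ is arbitrary.

### D. Classification of stable profiles

Suppose that stable profiles other than a pure memory or pure noise exist along a sequence $d\to\infty$. We call a sum of squares of coordinates their *mass*, and count $\sigma^2$ as the mass of the Gaussian part. By (15), the negative coordinates are $O(1/d)$ and their mass vanishes.

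We use two standard norm bounds [8]. First, a part of (4) whose coordinates have modulus at most $b$, with or without $G$, has mean norm at most $C(b+d^{-1/2})$. This is Bernstein's inequality on a net. Second, a sum of $o(d)$ Haar projectors has mean norm $1+o(1)$.

We also need an estimate near a memory. Let $B$ be a sum of the form (4), of mass $\rho^2$ and independent of $X$. For $a\ge1/2$,

$$\mathbb E\lambda(aX+B)\le a(1-1/d)+C\rho^2/d+C\rho^4. \tag{20}$$

Indeed,

$$\lambda(a|\xi\rangle\langle\xi|+B)\le a+\langle\xi|B|\xi\rangle+C\|B\xi\|^2+C\|B\|^4,$$

by a Schur complement if $\|B\|\le1/8$ and trivially otherwise. Moreover, $\mathbb E\|B\xi\|^2\le\rho^2/d$ and $\mathbb E\|B\|^4\le C\rho^4$.

Passing to subsequences leaves three cases.

*Case 1: $a\sqrt d\to\infty$.* Only $o(d)$ coordinates exceed any fixed fraction of $a$, so the norm bounds give $\Lambda=(1+o(1))a$. Let $T$ consist of the coordinates above $(1-\eta/2)a$. Multiply all other coordinates, and $\sigma$, by $1+\eta/2$. The mean top eigenvalue is still $(1+o(1))a$. By convexity and (5), it has risen by at least $\eta\Lambda/2$ times the mass outside $T$. So $T$ has mass $1-o(1)$.

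If $|T|\ge2$, every member has an $\eta$-partner. Then $\Lambda|T|\ge(1-o(1))/a$, which contradicts (19) for small $\delta$.

If $|T|=1$, write $K=aX+B$, where $B$ has mass $\rho^2\to0$. Convexity, Jensen's inequality, (5) and (20) give

$$\Lambda\rho^2\le\mathbb E\lambda(aX+2B)-\mathbb E\lambda(aX)=o(\rho^2).$$

Thus $\rho=0$, and the profile is a pure memory.

*Case 2: $a\sqrt d$ is bounded and $\sigma$ stays away from one.* Now $\Lambda=O(d^{-1/2})$. Average (16), divide by $m_\mu$, and sum. By (7) and (11)–(13),

$$\sum_{m_\mu>0}m_\mu=O(\sqrt d).$$

The positive coordinates below $\epsilon/\sqrt d$ therefore have mass $O(\epsilon)$. For small $\epsilon$, the number of coordinates in $[\epsilon/\sqrt d,a]$ is then at least a fixed fraction of $d$. All but boundedly many of them have $\eta$-partners. With these as $T$, the left side of (19) is at least a fixed multiple of $1/a$, a contradiction for small $\delta$.

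*Case 3: $a\sqrt d\to a_*<\infty$ and $\sigma\to1$.* By (5), $\sqrt d\,\Lambda\le2+o(1)$.

Suppose there is a negative coordinate $-A$. By (11) and Lemma 2,

$$\mathbb E\omega\le(n/A)\Pr(g_2<A)\le Cd^{19/4}A^{3/2}.$$

Then (14) forces $A\ge cd^{-3/2}$, whereas (15) gives $A\le Cd^{-5/2}$. So there are no negative coordinates, and $a>0$.

Suppose $a_*=0$. We claim that

$$f-1/d-a\gamma\hat\chi\ \ge\ d^{-1}\big[c\min(a/\bar g,1)^2-C\tau^{5/2}\big].$$

For $\tau\le1/2$, use $f\ge(1-\theta)\mathbb E[w\Pi(aw)]$, the bound $\theta\le\mathbb EZ^3\le6\tau^3$, the bound $\hat\chi\le\chi(B)$, and (2). For $\tau>1/2$, the left side is at least $-2/d$.

The left side has mean zero, by the equality in (7). Equation (13) and Lemma 2 then give $(a\sqrt d)^2\le C(a\sqrt d)^{5/2}$, which is impossible.

Suppose $a_*>0$. The non-Gaussian part of $\sqrt d\,K$ has mean squared Hilbert–Schmidt norm $o(d)$. So $\sqrt d\,K$ and $\sqrt d\,B$, with $B=K-aX$, obey the semicircle law on $[-2,2]$. Since $\sqrt d\,\Lambda\le2+o(1)$, we get $\sqrt d\,\lambda(K)\to2$ in probability. Also $p\to0$, by (5).

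For fixed $z>2$, the quantity $\langle\xi|(z-\sqrt d\,B)^{-1}|\xi\rangle$ tends to the semicircle Stieltjes transform $S(z)$. The Sherman–Morrison formula then gives

$$r/\sqrt d\ \ge\ \langle\xi|(z-\sqrt d\,K)^{-1}|\xi\rangle-o(1)\ \ge\ S+a_*S^2-o(1)$$

in probability. As $z\downarrow2$, $S\to1$. Since $p\ge w$, and $dw$ is uniformly integrable with mean one, (6) yields

$$2+o(1)\ge2\sqrt d\;\mathbb E[pr]\ge2(1+a_*)-o(1).$$

This last contradiction proves the dichotomy.

It remains to find a minimum near each memory. By (20), for large $d$ and small $\rho$, a unit vector with $m_\mu=\sqrt{1-\rho^2}$ has $\Phi(m)\le1-1/d-\rho^2/4$. The coordinate vector itself has $\Phi=1-1/d$. By (a), (b) and truncation, $\Phi_N$ is uniformly close to $\Phi$ when $\alpha_0$ is small. So $\Phi_N$ has a local maximum inside each such cap, and Sec. II A supplies the local minimum of $\mathcal E$. Theorem 1 is proved. ∎

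## V. The dark attractor

### A. The cubic term

Fix $d\ge3$, and consider unit vectors with $\max_\mu|m_\mu|\le\epsilon$. For traceless $H$, the variable $\operatorname{Tr}(HX)$ is log-concave. Its characteristic function is therefore at most $(1+c\|H\|^2)^{-1/2}$ in modulus.

By Fourier inversion, the kernel, with up to two terms removed, has a density whose derivatives of any fixed order are bounded for small $\epsilon$. They converge to those of $G$ as $\epsilon\to0$. Splitting the sum into two halves shows that the density has Gaussian tails, and by interpolation so do its derivatives. In particular, $\Pr(g_2\le t)\le Ct^3$.

Let $\phi(a,b)=\mathbb E\lambda(B+aX+bX')$, where $B$ is such a background. As $\epsilon\to0$, this function converges locally in $C^4$ to its version with $B=G$. For $B=G$, Lemma 1 gives $f=\mathbb E[w\Pi(aw)]$ on the event $g_2>|a|$. The complementary event contributes $O(|a|^3)$, because each $e_k\mathsf V$ is a polynomial. Thus

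$$\tfrac12\partial_a^3\phi(0,0)\to\kappa=\mathbb Ew^3\;\mathbb E\,e_2(G)>0 .$$

Since $\mathbb EX=0$, we have $\partial_a\phi(0,b)=0$ and $\partial_a^2\partial_b\phi(0,0)=0$. Put $\Lambda_\mu=\partial_\mu\Phi/m_\mu$, extended by continuity. Taylor's formula and the symmetry of $\phi$ give

$$\Lambda_\mu-\Lambda_\nu=(\kappa+o_\epsilon(1))(m_\mu-m_\nu),\qquad \partial_\mu^2\Phi=\Lambda_\mu+(\kappa+o_\epsilon(1))\,m_\mu. \tag{21}$$

We include an auxiliary index $0$ with $m_0=0$, so that $\Lambda_\mu=\Lambda_0+\kappa_\mu m_\mu$ with $\kappa_\mu=\kappa+o_\epsilon(1)$.

### B. Uniform control of the crosstalk

Let $h=\nabla\Phi_N-\nabla\Phi$. For $P=o(\sqrt N)$, uniformly over these $m$ at which the top eigenvalues are simple, and over $\mu$,

$$|h|=O_P(\sqrt{P/N}),\qquad \partial_\mu^2\Phi\le\partial_\mu^2\Phi_N+o_P(P^{-1/2}). \tag{22}$$

To prove this, consider the level sets of $\langle s|K(v)|s\rangle$ and of $Q[K(v)]$, evaluated at $K(m)$. They are semialgebraic of bounded complexity in $(m,v)$, so they form classes of Vapnik–Chervonenkis dimension $O(P)$ [11]. If all sets in such a class have probability at most $q\in[1/N,1]$, the mean maximal deviation of their empirical frequencies is at most [12]

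$$C\sqrt{Pq\log(2/q)/N}+CP\log N/N. \tag{23}$$

For the gradient, the tails at level $t$ are at most $Ce^{-ct^2}$. Integrating (23) over $t\le\log N$ gives $O(\sqrt{P/N})$. The remainder is bounded by the site average of $(\|K_i(v)\|-\log N)_+$. Each term has exponential moment at most $1+1/N$ for large $N$. A union bound over a net of mesh $N^{-2}$ therefore makes this average $O(P\log N/N)$, uniformly in $v$.

For the Hessian, $0\le Q[X^\mu]\le2/g_2$ has tails at most $Ct^{-3}$. Truncating at $N^{1/6}$ lowers its mean by $O(N^{-1/3})$. Integrating (23) up to this level gives $O(\sqrt{P/N}+N^{-1/3}\log N)$. Both errors are $o(P^{-1/2})$, which proves (22).

### C. Uniqueness and existence

On the unit sphere $\Phi\ge c$, by comparison of the second and fourth moments of the kernel. So a local minimum with $\max|O_\mu|\le\epsilon_d$ has small $\max|m_\mu|$. Choose $\epsilon_d$ so that the errors $o_\epsilon(1)$ in (21) are below $\kappa/10$. With $t=\Lambda-\Lambda_0$, Eqs. (3), (21) and (22) become

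$$m_\mu(\kappa_\mu m_\mu-t)=-h_\mu,\qquad (2\kappa+o_\epsilon(1))\,m_\mu\le t+o(P^{-1/2}). \tag{24}$$

Multiplying the first relation by $m_\mu$ and summing gives

$$t=\sum_\mu\kappa_\mu m_\mu^3+o(P^{-1/2}).$$

Let $a=\max(0,\max_\mu m_\mu)$. Then $t\le1.1\kappa a+o(P^{-1/2})$, and the second relation forces $a=o(P^{-1/2})$. The negative coordinates therefore have mass $1-o(1)$. Hölder's inequality then gives $t\le-cP^{-1/2}$.

The second relation now shows that $m_\mu\le-cP^{-1/2}$ for *every* $\mu$. Dividing the first by $m_\mu$, we find

$$\sum_\mu(\kappa_\mu m_\mu-t)^2\le CP|h|^2=o(1).$$

Hence $t=O(P^{-1/2})$ and $\max|m_\mu|\to0$. It follows that $\kappa_\mu\to\kappa$ uniformly, and so $|m-m^0|\to0$.

By (a), the kernels $K_i(m)$ and $K_i(m^0)$ are then close in mean square. The top gap of $K_i(m^0)$ exceeds $\delta$ at all but a fraction $O(\delta^3)+o(1)$ of the sites. Their top eigenvectors are therefore at distance $o(1)$. Those of $K_i(m^0)$ form the dark state, which proves the first part of Theorem 2.

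For existence, take the spherical cap of radius $\rho=\frac12P^{-1/2}$ about $m^0$. On its boundary, all coordinates are negative and of order $P^{-1/2}$. By (21), the tangential gradient of $\Phi$ there has scalar product with $m^0$ equal to

$$\frac1{2\sqrt P}\sum_{\mu,\nu}m_\mu m_\nu(m_\mu-m_\nu)(\Lambda_\mu-\Lambda_\nu)\ \ge\ \frac{c\rho^2}{\sqrt P}=\frac{c\rho}{2P}.$$

The crosstalk changes this by at most $\rho|h|$, which is $o(\rho/P)$ when $P=o(N^{1/3})$. The bound on $h$ extends to all subgradients of the convex function $\Phi_N$, since these are convex combinations of limits of gradients.

Thus $\Phi_N$ increases on moving inward from every boundary point, and its maximum over the cap is interior. By Sec. II A, this maximum gives a local minimum of $\mathcal E$ whose overlaps are all negative and of order $P^{-1/2}$. Theorem 2 is proved. ∎
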